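# Cross-Entropy with Free Marginals for Sums of Independent Random Variables: The Critical Quantile and the Number of Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-stage cross-entropy (CE) method approaches a rare event through a sequence of levels, each of which is a $(1-\rho)$-quantile under the current sampling distribution. We ask which values of $\rho$ work for *every* sum of $n$ independent random variables, and how many iterations are then needed. We consider the deterministic version of the method, with the sampling distribution ranging over all product distributions and fitted to the event that the current level is strictly exceeded. In this setting the critical value of $\rho$ is exactly $1/n$. For each $\rho>1/n$ there are bounded i.i.d. summands on which the method never stops. For $\rho\le(1-\delta)/n$ it reaches any tail event of probability $\ell>0$ within $(12/\delta)^4\ln(1/\ell)$ iterations, whatever $n$ and the distributions. For $\rho\le(500n)^{-2}$ the worst-case number of iterations is of order $\ln(1/\ell)/\ln(1/\rho)$. The upper bounds follow from a distribution-free comparison between the tail of a conditioned sum and the tail of the sum of independent copies of its terms.

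## 1 Introduction

Importance sampling estimates a small probability $\ell=P(\mathcal M(\mathbf Y)\ge x)$ by simulating under a distribution that makes the event more frequent. The *cross-entropy* (CE) method finds such a distribution in stages. Each stage takes the $(1-\rho)$-quantile of $\mathcal M$ under the current distribution as a new level, and fits the next distribution to the law of $\mathbf Y$ conditioned on exceeding that level. The parameter $\rho$ matters in practice, because at least about $1/\rho$ samples per stage are needed to locate the quantile.

Homem-de-Mello and Rubinstein [10] showed by examples that the levels may stall below $x$ when $\rho$ is too large. For a sum of $n$ exponential variables, their approximate calculation led to a condition of order $n^{-1/2}$ on $\rho$. They proved finite termination for a modified algorithm, which lowers $\rho$ whenever the level fails to advance by a prescribed amount; see also [9]. That result does not say how small $\rho$ may have to become. Later work has compared the final CE parameter with the variance-minimizing one [4], studied the efficiency of CE with unrestricted marginals for sums [3], and analyzed sample sizes for Gaussian CE schemes in high dimension [1, 2]. To our knowledge, no fixed value of $\rho$ was known to guarantee termination for sums of arbitrary independent terms.

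In this paper we ask whether such a value exists, and what the best one is. We take $\mathcal M(\mathbf Y)=Y_1+\dots+Y_n$ with independent terms, and make no assumption on their tails, moments or supports. We study the deterministic algorithm with *free marginals*, that is, with the finite-support family of [10] or its nonparametric extension [3]. The setting is described in section 2.

The critical value turns out to be $1/n$. In section 3 we construct, for each $\rho>1/n$, i.i.d. summands on which the algorithm stalls. Other examples in that section show that additivity and free marginals are both needed for a positive result.

The main work is in section 4. It is observed informally in [10] that a CE update tends to thicken the upper tail of the performance. We prove a quantitative statement of this kind for sums. If the conditioned sum reaches a higher level with probability $q$, then under the CE distribution the sum reaches it with probability at least $q^{14}/(500n)$. As $q\to1$ the lower bound improves to $(1-o(1))/n$, uniformly in $n$.

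In section 5 we deduce that the algorithm stops for every $\rho<1/n$. The number of iterations is at most $\ln(1/\ell)$ times a constant that depends only on $n\rho$. We also find the critical value for shortest-path models with disjoint paths.

## 2 Background on Cross-Entropy with Free Marginals

### 2.1 The CE-Optimal Distribution

Let $\mathbf Y=(Y_1,\dots,Y_n)$ have independent real components and law $\mu=\mu_1\otimes\dots\otimes\mu_n$. Write $S(\mathbf y)=y_1+\dots+y_n$. Unless stated otherwise, the performance function is $\mathcal M=S$. We set $\ell(x)=\mu(\mathcal M\ge x)$ and assume that $\ell(x)>0$ at the target level $x$.

For a set $A$ with $\mu(A)>0$, let $\mu_A=\mu(\cdot\mid A)$, and let $\nu_A$ be the product of the marginals $\nu_{A,1},\dots,\nu_{A,n}$ of $\mu_A$. Denote the Kullback–Leibler divergence by $\mathcal D$. Every product distribution $\pi$ satisfies
$$\mathcal D(\mu_A,\pi)=\mathcal D(\mu_A,\nu_A)+\sum_{i=1}^n\mathcal D(\nu_{A,i},\pi_i).$$
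Thus $\nu_A$ is the CE-optimal product distribution for $A$. For finite supports this is formula (3.8) of [10], and in general it is the distribution used in [3].

### 2.2 The Multi-Stage Algorithm

Fix $\rho\in(0,1)$. The deterministic CE algorithm with free marginals is as follows.

**Algorithm 2.1:**

1. Set $\pi_0:=\mu$ and $k:=0$.
2. Choose any $\gamma_k$ such that
$$\pi_k(\mathcal M\ge\gamma_k)\ge\rho,\qquad \pi_k(\mathcal M>\gamma_k)\le\rho. \tag{2.1}$$
3. If $\gamma_k\ge x$, set $T:=k$, return $\nu_{\{\mathcal M\ge x\}}$ and stop.
4. Otherwise set $\pi_{k+1}:=\nu_{\{\mathcal M>\gamma_k\}}$, increase $k$ by one and go to step 2.

We put $T=\infty$ if the algorithm never stops. By (2.1), it can stop at iteration $k$ only if
$$\pi_k(\mathcal M\ge x)\ge\rho. \tag{2.2}$$

Step 4 uses a strict inequality where [10] uses a weak one. The two rules agree when $\mathcal M(\mathbf Y)$ has no atoms. With the weak rule, the algorithm can remain at an atom forever even when $n=1$.

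The progress made in one iteration is governed by two numbers. For $\gamma\le t$ with $\ell(\gamma)>0$, define
$$q:=\mu_{\{S\ge\gamma\}}(S\ge t)=\frac{\ell(t)}{\ell(\gamma)},\qquad F:=\nu_{\{S\ge\gamma\}}(S\ge t). \tag{2.3}$$
Here $q$ is the tail of the zero-variance distribution at level $\gamma$, and $F$ is the tail of its CE approximation. We need lower bounds on $F$ in terms of $q$.

## 3 Examples

### 3.1 Two Regular Cases

**Example 3.1** Let $Y_1$ be exponential, let $Y_2=\dots=Y_n=0$, and let $x>0$. Then $\nu_A=\mu_A$, so $\mu(S>\gamma_k)=\rho^{k+1}$ and
$$T=\left\lceil\frac{\ln(1/\ell(x))}{\ln(1/\rho)}\right\rceil-1. \tag{3.1}$$
This is the count for an ideal method that samples from the conditional distribution itself at each stage. No bound valid for all sums can be smaller.

**Example 3.2** Suppose that each $Y_i$ has a log-concave density, and put $\nu=\nu_{\{S\ge\gamma\}}$. The $i$-th marginal of $\nu$ has density
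$$h_i(y)=P\Big(\sum_{j\ne i}Y_j\ge\gamma-y\Big)\Big/\ell(\gamma)$$
with respect to $\mu_i$. This function is nondecreasing and log-concave. Hence, under $\nu$, the sum has a log-concave density and mean at least $\gamma$. A log-concave variable exceeds its mean with probability at least $1/e$ [12], so $\nu(S\ge\gamma)\ge1/e$.

Efron's theorem [5] states that, for independent variables with log-concave densities, $E[h(\mathbf Y)\mid S=s]$ is nondecreasing in $s$ whenever $h$ is nondecreasing in each argument. Taking $h=\prod_i h_i$ shows that $\nu(S\ge t)/\ell(t)$ is nondecreasing in $t$. Therefore $F\ge q/e$, with no dependence on $n$.

### 3.2 A Sum on Which the Algorithm Stalls

Without log-concavity, the constant $1/e$ must be replaced by a number no larger than $1/n$.

**Proposition 3.1** *Let $n\ge2$ and $\eta>0$. There are bounded i.i.d. variables $Y_1,\dots,Y_n$ with a density such that $\ell(0)>0$ and*
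$$\nu_{\{S>\gamma\}}(S\ge0)\le\frac1n+\eta\qquad\text{for all }\gamma\in[-\infty,0).$$
*Consequently, Algorithm 2.1 with $x=0$ never stops if $\rho>1/n+\eta$.*

**Proof.** Choose an integer $m>1/\eta$, and put $H=n^2+1$ and $a=2nm$. Let $\varepsilon\in(0,1)$. Let $V_1,\dots,V_n$ be i.i.d., with probabilities proportional to the following weights:
$$-H^j\ \text{ has weight }\varepsilon^{m-j},\qquad nH^j\ \text{ has weight }\varepsilon^{a-(n-1)(m-j)},\qquad j=1,\dots,m.$$
We call $j$ the *scale* of these two values. The weight of a vector is the product of the weights of its entries. All weights are at most $1$, and every positive value has weight at most $\varepsilon^{nm}$.

Set $Y_i=V_i+U_i$, where the $U_i$ are independent of everything else and uniform on $(0,1/n)$. Then $S(\mathbf Y)\ge0$ if and only if $S(\mathbf V)\ge0$. Constants in $O(\varepsilon)$ below depend only on $n$ and $m$.

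Suppose a vector $\mathbf v$ has positive entries, the largest of scale $j$, and also a negative entry of scale greater than $j$. Then
$$S(\mathbf v)\le(n-1)nH^j-H^{j+1}=-(n+1)H^j<-nH. \tag{3.2}$$

First let $\gamma\le-nH$. The event $\{S(\mathbf Y)>\gamma\}$ contains $\{\mathbf V=(-H,\dots,-H)\}$, which has weight $\varepsilon^{n(m-1)}$. Any vector with a positive entry has weight at most $\varepsilon^{nm}$. So each conditional marginal gives mass $O(\varepsilon)$ to positive values, and $\nu_{\{S>\gamma\}}(S\ge0)=O(\varepsilon)$.

Now let $-nH<\gamma<0$, so that $S(\mathbf Y)>\gamma$ implies $S(\mathbf V)\ge-nH$. Call a vector *special* if, for some $j$, one entry equals $nH^j$ and all the others equal $-H^j$. There are $nm$ special vectors. Each has positive sum and weight $\varepsilon^a$. By (3.2), every other vector with sum at least $-nH$ either equals $(-H,\dots,-H)$ or has weight at most $\varepsilon^{a+1}$.

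The conditional law of $\mathbf V$ is therefore within $O(\varepsilon)$, in total variation, of a mixture that puts some mass $1-\beta$ on $(-H,\dots,-H)$ and spreads mass $\beta$ uniformly over the special vectors. Under the product of the marginals of this mixture, each entry equals $nH^j$ with probability $\beta/(nm)$, and has scale at most $j$ with probability $1-\beta(m-j)/m$.

By (3.2), the sum can be nonnegative only if a positive entry has the largest scale present. The probability of this is at most
$$\sum_{j=1}^m\frac\beta m\Big(1-\frac{\beta(m-j)}m\Big)^{n-1}\le\frac1m+\int_0^1(1-s)^{n-1}ds=\frac1m+\frac1n.$$
Taking $\varepsilon$ small proves the bound. The last assertion follows from (2.2). ■

A shift makes these summands positive. The bound holds at every level below the target, so an adaptive choice of $\rho$, as in [10], must also go down to about $1/n$ before it can stop.

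### 3.3 Other Families and Other Performance Functions

**Example 3.3** With exponential tilting in place of free marginals, no positive $\rho$ works for all distributions, even when $n=1$. Let $\mu$ give weights $1,\varepsilon,\varepsilon^2$ to the points $0,1,H$, where $H>2$ and $\varepsilon\le1/H$, and let $x=1$. The parametric CE update selects the exponential tilt of $\mu$ whose mean is the conditional mean [10, Proposition 3.1]. Both $EY$ and $E[Y\mid Y>0]$ are at most $2$.

Every tilt $(p_0,p_1,p_H)$ satisfies $p_1=\varepsilon^{1-2/H}p_H^{1/H}p_0^{1-1/H}$. A tilt with mean at most $2$ thus has $p_1+p_H\le\varepsilon^{1-2/H}+2/H$. This is less than any given $\rho$ when $H$ is large, and then $\gamma_k=0$ for all $k$.

**Example 3.4** Let $n=2m$, and let the $Y_i$ be Bernoulli with mean $\varepsilon$. Take $x=m$ and
$$\mathcal M(\mathbf Y)=\max(Y_1+\dots+Y_m,\ Y_{m+1}+\dots+Y_{2m}).$$
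For any $\gamma<m$, given $\mathcal M>\gamma$, at least one of the two blocks vanishes with probability $1-O(\varepsilon)$. By symmetry each conditional mean is at most $1/2+O(\varepsilon)$. Hence $\pi_k(\mathcal M\ge x)\le2^{1-m}+O(\varepsilon)$ for all $k$. A maximum of just two sums can therefore require $\rho$ to be exponentially small in $n$.

## 4 The Tail of the CE Distribution

We now show that, for sums, the factor $1/n$ of Proposition 3.1 is the only loss that depends on the dimension.

**Proposition 4.1** *Let $Y_1,\dots,Y_n$ be arbitrary independent real random variables, let $\gamma\le t$, and suppose that $\ell(\gamma)>0$. Then the quantities in (2.3) satisfy*

*(a)* $nF\ge q^n$;

*(b)* $nF\ge q^{14}/500$;

*(c)* $nF\ge1-12(1-q)^{1/4}$.

*The same bounds hold if $q$ and $F$ are defined with the events $\{S>\gamma\}$ and $\{S>t\}$, provided that $\mu(S>\gamma)>0$.*

Part (a) is elementary, and it suffices to identify the critical quantile. It deteriorates, however, as soon as $1-q$ is much larger than $1/n$. Parts (b) and (c) use the independence of the original variables, and they give iteration counts that do not grow with $n$. The proof occupies the rest of this section.

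### 4.1 Averaging over Diagonals

The first lemma rests on the fact that rearranging the entries of an array preserves their total. The same fact underlies the trade robustness of weighted voting systems [14].

**Lemma 4.1** *Let $\mathbf X$ be any random vector in $\mathbb R^n$, and let $\mathbf Z$ have independent components with the same marginals. Then $nP(S(\mathbf Z)\ge t)\ge P(S(\mathbf X)\ge t)^n$. The same holds for the events $\{S>t\}$.*

**Proof.** Let $\mathbf X^1,\dots,\mathbf X^n$ be independent copies of $\mathbf X$. Put $D_r=\sum_iX_i^{i+r}$ for $r=1,\dots,n$, with superscripts taken modulo $n$. Each $D_r$ has the law of $S(\mathbf Z)$, and $\sum_rD_r=\sum_rS(\mathbf X^r)$. If every $S(\mathbf X^r)$ is at least $t$, then some $D_r$ is at least $t$, and likewise for strict inequalities. The union bound gives the result. ■

This proves part (a).

Next we reduce (b) and (c) to finite supports. Consider an $n\times n$ array whose rows are independent with law $\mu$. Conditioning every row sum to be at least $\gamma$ gives the main diagonal the law $\nu_{\{S\ge\gamma\}}$. Hence
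$$F=\frac{P(\text{all row sums}\ge\gamma,\ \text{diagonal sum}\ge t)}{\ell(\gamma)^n}. \tag{4.1}$$

Round every entry up to a multiple of $2^{-k}$ and truncate it to $[-k,k]$. For each outcome, the modified entries eventually decrease to the original ones. The indicator of each event of the form $\{\text{sum}\ge c\}$ therefore converges. By (4.1) and bounded convergence, $q$ and $F$ converge as well, so it is enough to treat finite supports.

The strict version follows by applying the weak version to $\gamma+1/k$ and $t+1/k$, and letting $k\to\infty$ in (4.1).

For the rest of the section the supports are finite. We also assume $q>0$, since (b) and (c) are trivial otherwise. We let $\mathbf X$ have law $\mu_{\{S\ge\gamma\}}$, denote its marginals by $\nu_j$, and put $\nu=\nu_1\otimes\dots\otimes\nu_n$.

### 4.2 Exponential Moments

Independent log-concave variables conditioned on the value of their sum are negatively associated [11]. Our vector $\mathbf X$ need not be: in the special vectors of Proposition 3.1, many components are very low together. What survives is that each component is negatively dependent on the *sum* of the others, a property called total negative dependence in [13]. This is enough to compare exponential moments.

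**Lemma 4.2** *For every $\theta\ge0$,*
$$Ee^{\theta S(\mathbf X)}\le\prod_{i=1}^nEe^{\theta X_i}.$$

**Proof.** Let $R_i=\sum_{j\ne i}Y_j$. Given $X_i=y$, the variable $S(\mathbf X)-X_i$ has the law of $R_i$ conditioned on $R_i\ge\gamma-y$. The function
$$\varphi(y):=E\big[e^{\theta(S(\mathbf X)-X_i)}\mid X_i=y\big]=E\big[e^{\theta R_i}\mid R_i\ge\gamma-y\big]$$
is therefore nonincreasing on the support of $\nu_i$. So $y$ and $\varphi(y)$ have nonpositive covariance under the distribution proportional to $e^{\theta y}\nu_i(dy)$. That is,
$$\frac{E[X_ie^{\theta S(\mathbf X)}]}{Ee^{\theta S(\mathbf X)}}=\frac{E[X_ie^{\theta X_i}\varphi(X_i)]}{E[e^{\theta X_i}\varphi(X_i)]}\le\frac{E[X_ie^{\theta X_i}]}{Ee^{\theta X_i}}.$$
Summing over $i$ gives
$$\frac d{d\theta}\ln Ee^{\theta S(\mathbf X)}\le\frac d{d\theta}\sum_i\ln Ee^{\theta X_i}.$$
Both logarithmic expressions vanish at $\theta=0$, so integration completes the proof. ■

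A lower bound on an exponential moment does not by itself bound a tail from below, because the moment may come from one very rare, very large value. We will deal with such values one at a time, using the next lemma.

Its first assertion is Feige's inequality [6]. That inequality states that if $W_1,\dots,W_r$ are independent and nonnegative, with means at most $1$, then $P(\sum_jW_j<\sum_jEW_j+1)\ge1/13$. The second assertion uses the stopping-time argument of Hoffmann-Jørgensen [8].

**Lemma 4.3** *Let $\xi_1,\dots,\xi_n$ be independent, with finite supports and mean zero, and suppose that $\xi_j\le B$ for all $j$, where $B>0$. Put $W=\sum_j\xi_j$, fix $i$, and let $p=P(W-\xi_i<-B)$. Then*
$$p\le\frac{12}{13}\qquad\text{and}\qquad P(W>0)\ge\frac{p^2}{54}.$$

**Proof.** For the first bound, apply Feige's inequality to the variables $1-\xi_j/B$, $j\ne i$.

For the second, assume $p>0$ and put $a=EW^+$. By Jensen's inequality, the positive part of the sum of any subfamily of the $\xi_j$ has mean at most $a$. In particular,
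$$a\ge E(W-\xi_i)^+=E(W-\xi_i)^-\ge pB.$$

By Doob's maximal inequality, the partial sums started from any index rise by $2a$ or more with probability at most $1/2$. When this first happens, the rise is less than $h:=2a+B$. Restarting at each such time, we see that $W\ge rh$ requires at least $r$ successive rises. Thus $P(W\ge rh)\le2^{-r}$ for $r=0,1,\dots$, and
$$E(W^+)^2\le h^2\sum_{r\ge0}(2r+1)2^{-r}=6h^2.$$
The Cauchy–Schwarz inequality gives $P(W>0)\ge a^2/(6h^2)$. Finally, $a/h\ge p/(2p+1)\ge p/3$. ■

Together, the last two lemmas single out one value of one component that helps the sum to reach $t$.

**Lemma 4.4** *Let $b_j$ be the largest point in the support of $\nu_j$. There exist a product distribution $Q$ and an index $i$ such that, with*
$$G=\Big\{\mathbf z:\ b_i+\sum_{j\ne i}z_j\ge t\Big\},$$
*we have*
$$\mathcal D(Q,\nu)\le\ln\frac1q,\qquad Q(G)\ge\frac1{13},\qquad Q(S\ge t)\ge\frac{(1-Q(G))^2}{54}. \tag{4.2}$$

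**Proof.** Let $K(\theta)=\sum_j\ln Ee^{\theta X_j}$. By Lemma 4.2 and Markov's inequality,
$$\theta t-K(\theta)\le\ln(1/q)\qquad\text{for all }\theta\ge0. \tag{4.3}$$
Also $t\le\sum_jb_j$, because $q>0$. We choose $Q$ according to three cases.

1. If $K'(0)\ge t$, take $Q=\nu$.
2. If $K'(0)<t<\sum_jb_j$, choose $\theta>0$ with $K'(\theta)=t$ and take $dQ=e^{\theta S-K(\theta)}d\nu$. Then $\mathcal D(Q,\nu)=\theta t-K(\theta)$.
3. If $K'(0)<t=\sum_jb_j$, take the point mass at $(b_1,\dots,b_n)$. Then $\mathcal D(Q,\nu)=\lim_{\theta\to\infty}(\theta t-K(\theta))$.

In each case $Q$ is a product distribution, its coordinate means $m_j$ satisfy $\sum_jm_j\ge t$, and $\mathcal D(Q,\nu)\le\ln(1/q)$ by (4.3).

Choose $i$ to maximize $b_i-m_i$, and call the maximum $B$. If $B=0$, then $Q(G)=1$ and we are done. Otherwise let $\mathbf Z$ have law $Q$, and apply Lemma 4.3 to $\xi_j=Z_j-m_j$. Since $t-b_i\le\sum_{j\ne i}m_j-B$, we have $1-Q(G)\le p$. Moreover, $W>0$ implies $S(\mathbf Z)\ge t$. The last two bounds in (4.2) follow. ■

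To pass from $Q$ back to $\nu$ we use the following standard estimate. For any event $C$,
$$Q(C)\ge c>0\quad\Longrightarrow\quad\nu(C)\ge\frac ce\exp\Big(-\frac{\mathcal D(Q,\nu)}c\Big). \tag{4.4}$$
Indeed, with $c'=Q(C)$, the data-processing inequality gives
$$\mathcal D(Q,\nu)\ge c'\ln\frac{c'}{\nu(C)}+(1-c')\ln(1-c')\ge c'\ln\frac{c'}{\nu(C)}-c'.$$
This is (4.4) with $c'$ in place of $c$, and the right side of (4.4) increases with $c$.

### 4.3 Removing the Largest Values

The value $b_i$ in Lemma 4.4 may have negligible probability. We therefore record its contribution to $F$, delete it, and apply the lemma again. This is possible because deleting a value of one component leaves a product distribution conditioned on $\{S\ge\gamma\}$.

We define decreasing product sets $\mathcal Y_0\supset\mathcal Y_1\supset\cdots$, starting from the support $\mathcal Y_0$ of $\mu$. Put $u_s=P(\mathbf X\in\mathcal Y_s)$, so that $u_0=1$.

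Suppose $u_s>1-q$. The law of $\mathbf X$ given $\mathbf X\in\mathcal Y_s$ is the product distribution $\mu(\cdot\mid\mathcal Y_s)$ conditioned on $\{S\ge\gamma\}$. Let $\nu^s$ be the product of its marginals, and let $q_s$ be the probability it gives to $\{S\ge t\}$. Then
$$q_s\ge u_s-(1-q)>0,\qquad \nu_j\ge u_s\,\nu^s_j\quad(j=1,\dots,n). \tag{4.5}$$

Lemma 4.4, applied to this law, yields a distribution $Q_s$, an index $i$, a value $b_i$ and an event $G_s$. We obtain $\mathcal Y_{s+1}$ by deleting $b_i$ from the $i$-th factor of $\mathcal Y_s$. Thus $u_s-u_{s+1}=u_s\nu_i^s(\{b_i\})$. The supports are finite, so after finitely many steps $u_s\le1-q$, and the construction ends.

The distribution $\nu^s$ is carried by $\mathcal Y_s$, and $G_s$ does not involve the $i$-th coordinate. By (4.5),
$$\nu\big(\{S\ge t\}\cap(\mathcal Y_s\setminus\mathcal Y_{s+1})\big)\ge u_s^n\,\nu_i^s(\{b_i\})\,\nu^s(G_s).$$
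The sets $\mathcal Y_s\setminus\mathcal Y_{s+1}$ are disjoint. Summing over the steps gives
$$F\ge\sum_s u_s^{n-1}(u_s-u_{s+1})\,\nu^s(G_s). \tag{4.6}$$
The factor $1/n$ will now appear as the integral of $u^{n-1}$.

**Proof of Proposition 4.1(b).** By (4.2), (4.4) and (4.5),
$$\nu^s(G_s)\ge\frac{q_s^{13}}{13e}\ge\frac{(u_s-1+q)^{13}}{13e}.$$
The function $u^{n-1}(u-1+q)^{13}$ increases on $[1-q,1]$, and the intervals $(u_{s+1},u_s]$ cover $(1-q,1]$. Hence (4.6) gives
$$F\ge\frac1{13e}\int_{1-q}^1u^{n-1}(u-1+q)^{13}\,du.$$
Substitute $u=1-q+qw$, and note that $u\ge w$. We obtain
$$F\ge\frac{q^{14}}{13e}\int_0^1w^{n+12}\,dw=\frac{q^{14}}{13e(n+13)}\ge\frac{q^{14}}{500n}.\qquad■$$

**Proof of Proposition 4.1(c).** Put $\alpha=(216(1-q))^{1/4}$. Since $3\cdot216^{1/4}<12$, it suffices to show that $nF\ge1-3\alpha$. This follows from (a) if $\alpha=0$, and it is trivial if $\alpha\ge1/3$. So assume $0<\alpha<1/3$.

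If $n<400/\alpha^3$, part (a) gives
$$nF\ge1-n(1-q)=1-\frac{n\alpha^4}{216}\ge1-2\alpha.$$

Suppose now that $n\ge400/\alpha^3$, and let $u^*=\alpha^{1/n}$. Then $1-u^*\le n^{-1}\ln(1/\alpha)\le\alpha^2/400$, and in particular $u^*>1-q$. Call step $s$ *early* if $u_s>u^*$. At an early step, (4.5) gives
$$q_s\ge1-\frac{\alpha^2}{400}-\frac{\alpha^4}{216}\ge1-\frac{\alpha^2}{108}.$$
It follows that
$$\mathcal D(Q_s,\nu^s)\le\ln(1/q_s)\le\alpha^2/54. \tag{4.7}$$
There are two cases.

1. Some early step has $Q_s(G_s)<1-\alpha$. By (4.2), $Q_s(S\ge t)\ge\alpha^2/54$. Then (4.4) and (4.7) give $\nu^s(S\ge t)\ge\alpha^2/(54e^2)\ge\alpha^2/400$. By (4.5),
$$F\ge u_s^n\,\nu^s(S\ge t)\ge\frac{\alpha^3}{400}\ge\frac1n.$$

2. Every early step has $Q_s(G_s)\ge1-\alpha$. By (4.7) and Pinsker's inequality, $Q_s$ and $\nu^s$ differ by at most $\alpha$ in total variation. So $\nu^s(G_s)\ge1-2\alpha$ at every early step. Keeping only those steps in (4.6), we get
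$$F\ge(1-2\alpha)\int_{u^*}^1u^{n-1}\,du=\frac{(1-2\alpha)(1-\alpha)}n\ge\frac{1-3\alpha}n.\qquad■$$

## 5 Convergence of the CE Method

We can now answer the question posed in the introduction.

**Proposition 5.1** *Let $Y_1,\dots,Y_n$ be arbitrary independent real random variables, let $\mathcal M=S$, and suppose that $\ell=\ell(x)>0$. If $\rho<1/n$, then the levels of Algorithm 2.1 increase strictly, for every choice of quantiles in (2.1), and*
$$T\le\frac{\ln(1/\ell)}{\ln(1/\kappa)},\qquad \kappa:=\min\Big\{(nρ)^{1/n},\ (500n\rho)^{1/14},\ 1-\Big(\frac{1-n\rho}{12}\Big)^4\Big\}<1. \tag{5.1}$$
*In particular,*
$$T\le(12/\delta)^4\ln(1/\ell)\qquad\text{if }\rho\le(1-\delta)/n\text{ with }0<\delta<1, \tag{5.2}$$
$$T\le28\,\frac{\ln(1/\ell)}{\ln(1/\rho)}\qquad\text{if }\rho\le(500n)^{-2}. \tag{5.3}$$
*Conversely, for every $\rho\in(1/n,1)$ there are bounded i.i.d. summands with a density, and a level $x$ with $\ell(x)>0$, for which $T=\infty$.*

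**Proof.** Suppose that the algorithm has not stopped by iteration $k$. Then $\gamma_k<x$, so $\mu(S>\gamma_k)\ge\ell>0$ and $\pi_{k+1}$ is defined. Lemma 4.1 gives $\pi_{k+1}(S>\gamma_k)\ge1/n>\rho$. By (2.1), this forces $\gamma_{k+1}>\gamma_k$.

Apply the strict version of Proposition 4.1 with $\gamma=\gamma_k$ and $t=\gamma_{k+1}$. By (2.1), $F=\pi_{k+1}(S>\gamma_{k+1})\le\rho$. Solving each of the three inequalities for $q$ yields
$$\mu(S>\gamma_{k+1})\le\kappa\,\mu(S>\gamma_k).$$

Also $\mu(S>\gamma_0)\le\rho\le\kappa$. Hence $\ell\le\mu(S>\gamma_k)\le\kappa^{k+1}$ for every $k<T$, which proves (5.1).

Bound (5.2) follows from $\ln(1/\kappa)\ge1-\kappa\ge(\delta/12)^4$. Under the condition in (5.3) we have $500n\rho\le\rho^{1/2}$, so $\kappa\le\rho^{1/28}$. The converse is Proposition 3.1. ■

The bounds depend on the distributions only through $\ell$. In particular, they do not involve the size of $x$ or the spacing of the possible values of the sum. Comparing (5.3) with (3.1), we see that for $\rho\le(500n)^{-2}$ the worst-case number of iterations lies between $\ln(1/\ell)/\ln(1/\rho)-1$ and $28\ln(1/\ell)/\ln(1/\rho)$. In that range, discarding all dependence at every stage costs at most a constant factor relative to the ideal method of Example 3.1.

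Proposition 5.1 concerns exact expectations, but one of its ingredients also holds for finite samples. For finite supports, the sample CE program is solved by the product of the marginals of a weighted empirical distribution, carried by the samples that reach the current level. Lemma 4.1 applies to any such distribution. The fitted distribution therefore reaches that level with probability at least $1/n$, for every sample size and however uneven the likelihood ratios are.

### 5.1 Shortest Paths

Consider the shortest-path model of [10],
$$\mathcal M(\mathbf Y)=\min_{j=1,\dots,p}\ \sum_{i\in\mathcal B_j}Y_i,$$
where $\mathcal B_1,\dots,\mathcal B_p$ are nonempty sets of components. Put $\rho^*=\prod_j|\mathcal B_j|^{-1}$ and $L=\sum_j|\mathcal B_j|$.

**Proposition 5.2** *Suppose that the $Y_i$ are independent, $\ell=\ell(x)>0$ and $\rho<\rho^*$. Then Algorithm 2.1 stops, with $T\le L\ln(1/\ell)/\ln(\rho^*/\rho)$. If the paths are disjoint, the value $\rho^*$ is critical: for every $\rho\in(\rho^*,1)$ there are bounded independent inputs and a level $x$ with $\ell(x)>0$ for which $T=\infty$.*

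**Proof.** Let $A=\{\mathcal M>\gamma\}$ have positive probability, let $t\ge\gamma$, and put $q=\mu_A(\mathcal M>t)$. Lemma 4.1, applied to the coordinates in $\mathcal B_j$, gives
$$\nu_A\Big(\sum_{i\in\mathcal B_j}y_i>t\Big)\ge\frac{q^{|\mathcal B_j|}}{|\mathcal B_j|}.$$
Increasing events are positively correlated under a product distribution (Harris's inequality; see [7]). Hence $\nu_A(\mathcal M>t)\ge\rho^*q^L$. The proof of Proposition 5.1 now applies with $\kappa=(\rho/\rho^*)^{1/L}$.

For the converse, take $x=0$. On each path with at least two components, use the distribution from Proposition 3.1 with $n=|\mathcal B_j|$. Make all other components uniform on $(0,1)$. Since the paths are disjoint, conditioning on $\mathcal M>\gamma$ conditions each path separately. Thus $\pi_k(\mathcal M\ge0)\le\prod_j(|\mathcal B_j|^{-1}+\eta)$ at every iteration. For small $\eta$ this is less than $\rho$, so (2.2) never holds. ■

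## 6 Concluding Remarks

For sums of $n$ independent random variables, the deterministic CE algorithm with free marginals has critical quantile parameter $1/n$. Below that value by any fixed factor, it reaches a tail event of probability $\ell$ in $O(\ln(1/\ell))$ iterations, uniformly in $n$ and in the distributions. These results concern the progress of the levels. They do not bound the variance of the final importance sampling estimator, or the number of samples needed to approximate each update.

Some questions remain open. We have not decided the boundary case $\rho=1/n$. When $\rho$ is a fixed fraction of $1/n$, the upper bound (5.2) and the lower bound (3.1) differ by a factor of order $\ln n$. Finally, the constants in Proposition 4.1 are not optimized, and we do not know whether the simpler inequality $nF\ge q$ always holds.
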